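# A Simpler Proof of the Free Flight Theorem for Cooperative Multicopters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Quan, Li and Cai proposed a saturated potential-field controller that steers multicopters to their destination lines. This paper gives a short, complete proof of their theorem on this controller. As in their work, flight is planar and a multicopter quits the airspace on arrival. Given a positive lower bound on the initial clearances, parameters are chosen so that multicopters in the airspace never conflict. Moreover, for arbitrary lines and almost all initial positions and velocities, every multicopter arrives. The proof moves clusters of multicopters rigidly. Translation shows that a deadlock requires the attractions in a cluster to cancel exactly. If they do cancel, the Łojasiewicz inequality, Pythagoras' theorem and one monotone quadratic form show that deadlock occurs only on a null set. No invariant set theorem, block Jacobian or stable manifold theory is needed.

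## I. Introduction

Low-altitude airspace is expected to carry many Unmanned Aerial Vehicles (UAVs), each with its own route. When the airspace is divided into regions, the immediate target of a UAV is a boundary line. For this setting, Fu, Quan, Li and Cai [1] designed a distributed controller of Artificial Potential Field (APF) type, building on the virtual tube controller of [2]. Each multicopter is attracted to its line and repelled by its neighbors. Theorem 1 of [1] states that suitable parameters give conflict avoidance, and arrival for almost all initial conditions.

The *first problem* in proving such a theorem is deadlock. APF methods generally have undesired equilibria [3], and multi-robot deadlocks can be described as equilibria of forces [4]. The proof in [1] applies the invariant set theorem and assembles the block Jacobian at a deadlock. It then finds an unstable eigenvalue using a graph Laplacian and a rotation vector. The usual passage from instability to a null set uses center-stable manifolds [5], [6], [7]. Here that route needs further work: sublevel sets can be unbounded, deadlocks are not isolated, the barrier is not twice differentiable, and each arrival changes the vector field.

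The *second problem* is conflict avoidance, for which [1] refers to a similar lemma in [2]. A bound by the initial value of the Lyapunov function makes the parameters depend on the distances to the lines, which are the very quantities that the theorem lets vary.

In this paper, both problems are handled through *clusters*, that is, connected groups of interacting multicopters. The proof has the following features.

- *Conflict avoidance from one inequality.* The repulsive potential obeys a scalar differential inequality in which the lines do not appear.
- *Arrival from one sum.* Repulsions cancel within a cluster. Unless the attractions can also cancel, all multicopters arrive from every initial state with the prescribed clearance. This already gives the statement of [1] for almost all initial error vectors, when these vectors are allowed to determine the lines.
- *No Jacobian entries and no invariant manifolds.* For fixed lines whose attractions can cancel, Pythagoras' theorem supplies an unstable direction. A quadratic form shows that the locally trapped set meets each line in that direction at most once.

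The rotation direction is taken from [1]. The finite-length argument is Łojasiewicz's [8], [9]. Indefinite quadratic forms on differences of solutions are a classical device, used for example by Smith [10], and the countable covering follows [6]. The only non-elementary result used is the Łojasiewicz inequality.

## II. Problem Formulation

### A. Multicopter Control Model

Following [1], consider $M$ multicopters in the plane with

$$
\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{\mathrm c,i}),\qquad l_i>0. \tag{1}
$$

The *filtered position* $\boldsymbol\xi_i=\mathbf p_i+\mathbf v_i/l_i$ satisfies $\dot{\boldsymbol\xi}_i=\mathbf v_{\mathrm c,i}$. The destination line $\mathcal L_i$ passes through $\mathbf p_{\mathrm l,i}$ and has unit normal $\mathbf n_i$. Put

$$
\tilde{\mathbf p}_{\mathrm l,i}=\mathbf n_i\mathbf n_i^{\mathrm T}(\mathbf p_i-\mathbf p_{\mathrm l,i}),\qquad
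\tilde{\boldsymbol\xi}_{\mathrm l,i}=\mathbf n_i\mathbf n_i^{\mathrm T}(\boldsymbol\xi_i-\mathbf p_{\mathrm l,i}),\qquad
r_{ij}=\|\boldsymbol\xi_i-\boldsymbol\xi_j\|.
$$

The maximum speeds $v_{\mathrm m,i}>0$ have minimum $\underline v$ and maximum $\bar v$. The vector $\operatorname{sat}(\mathbf x,a)$ has the direction of $\mathbf x$ and length $\min\{\|\mathbf x\|,a\}$. In terms of the safety radius $r_{\mathrm s}$ and the avoidance radius $r_{\mathrm a}$, write

$$
d=2r_{\mathrm s},\qquad R=r_{\mathrm a}+r_{\mathrm s},\qquad h=R-d.
$$

### B. Assumptions and Objective

**Assumption 1.** $r_{\mathrm a}>r_{\mathrm s}$, and the detection radius exceeds $R+2\max_i v_{\mathrm m,i}/l_i$. (The latter only serves to make the command implementable.)

**Assumption 2.** $r_{ij}(0)>d$ for $i\ne j$.

**Assumption 3.** For given $\epsilon_{\mathrm a},\epsilon_{\mathrm d}>0$, the arrival test for multicopter $i$ is

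$$
\|\mathbf v_i\|<\epsilon_{\mathrm a}\quad\text{and}\quad\|\tilde{\mathbf p}_{\mathrm l,i}\|\le\epsilon_{\mathrm d}. \tag{2}
$$

As in the controller of [1], an arriving multicopter *quits the airspace*. Precisely, from the infimum of the times at which (2) holds, it neither exerts nor receives repulsion.

**Definition 1.** The *team* $I$ is the set of multicopters still in the airspace, and $\boldsymbol\xi=(\boldsymbol\xi_i)_{i\in I}$ is its *configuration*. A *cluster* is a connected component of the graph on $I$ whose edges are the pairs with $r_{ij}<R$. Sums run over the team unless stated otherwise.

**Objective.** Show that $r_{ij}>d$ within the team at all times, and that $\lim_{t\to\infty}\|\tilde{\mathbf p}_{\mathrm l,i}(t)\|<\epsilon_{\mathrm d}$ for every $i$ and almost all initial conditions.

## III. Free Flight Control of Cooperative Multicopters

### A. Preliminaries

The following standard facts are used.

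- *Barbalat's lemma.* A Lipschitz, square-integrable function on $[0,\infty)$ tends to zero.
- *Null sets.* A locally Lipschitz map between smooth manifolds of equal dimension sends null sets to null sets.
- *Łojasiewicz inequality* [8]. Let $\varphi$ be a $C^1$ semialgebraic function on a bounded open subset of $\mathbb R^n$. Then there are $\beta,\gamma>0$ and $\theta\in[0,1)$ such that $\|\nabla\varphi\|\ge\gamma\varphi^\theta$ wherever $0<\varphi<\beta$.

### B. Lyapunov-Like Functions

The barrier of [1] is $U(r_{ij})$, where

$$
U(r)=\frac{k_2\,\sigma(r)}{(1+\epsilon)r-d\,s(r/d,\epsilon_{\mathrm s})}.
$$

Here $\sigma=1$ on $[0,d]$, $\sigma=0$ on $[R,\infty)$, and $\sigma=3q^2-2q^3$ with $q=(R-r)/h$ in between. The function $s(x,\epsilon_{\mathrm s})$ is $\min\{x,1\}$ with its corner rounded by a circular arc of radius $\epsilon_{\mathrm s}$. It equals $1$ for $x\ge1+\epsilon_{\mathrm s}$.

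Take $\epsilon_{\mathrm s}=\epsilon$ and put $\rho=(1+\epsilon)d$. The proof only uses the range $r\ge\rho$. There $U$ is a $C^1$ semialgebraic function with Lipschitz derivative, and

$$
U(r)=\frac{k_2\sigma(r)}{(1+\epsilon)r-d},\qquad -rU'(r)\ge U(r)\ge0, \tag{3}
$$

where the inequality follows from $\sigma'\le0$. Define

$$
W=\sum_{i<j}U(r_{ij}),\qquad b_{ij}=-\frac{U'(r_{ij})}{r_{ij}},\qquad
\mathbf g_i=-\nabla_iW=\sum_{j\ne i}b_{ij}(\boldsymbol\xi_i-\boldsymbol\xi_j).
$$

Let $\mathbf y_i=\boldsymbol\xi_i-\boldsymbol\xi_c$, where $c$ is the least index in the cluster of $i$. Then $\|\mathbf y_i\|\le MR$. Since $b_{ij}=b_{ji}$ vanishes between clusters, every cluster $C$ satisfies the first of the following identities, and the whole team satisfies the second:

$$
\sum_{i\in C}\mathbf g_i=\mathbf 0,\qquad\qquad
\sum_i\mathbf y_i^{\mathrm T}\mathbf g_i=\sum_{i<j}b_{ij}r_{ij}^2\ge W. \tag{4}
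$$

### C. Controller and Parameters

The velocity command of [1] is

$$
\mathbf v_{\mathrm c,i}=\operatorname{sat}(\mathbf a_i+\mathbf g_i,v_{\mathrm m,i}),\qquad
\mathbf a_i=-\operatorname{sat}(k_1\tilde{\boldsymbol\xi}_{\mathrm l,i},v_{\mathrm m,i}), \tag{5}
$$

with $\mathbf g_i=\mathbf 0$ once $i$ has quit. Fix $\delta>0$ with $r_{ij}(0)\ge d+\delta$ for all $i\neq j$, as Assumption 2 allows. Choose

$$
k_1>\frac{\bar v}{\epsilon_{\mathrm d}},\qquad 0<k_2<\frac{\lambda h^3}{24M^3},\qquad\text{where }\ \lambda=\frac{d\,\underline v}{M^3R^2}, \tag{6}
$$

and put $w=M^2\max\{k_2/\delta,\ 2R\bar v^2/\underline v\}$. Finally, take $\epsilon=\epsilon_{\mathrm s}\in(0,1)$ so small that

$$
\rho<\min\{d+\delta,R\}\quad\text{and}\quad U(\rho)>w.
$$

This is possible because $U(\rho)=k_2\sigma(\rho)/(d\epsilon(2+\epsilon))\to\infty$ as $\epsilon\to0$.

Call a configuration *safe* if all $r_{ij}>\rho$ and $W\le w$. The safe set is closed, since $U(\rho)>w$. The initial configuration is safe, since $U(r_{ij}(0))\le k_2/\delta$.

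### D. Stability Analysis

In this subsection, the team is arbitrary and starts from a safe configuration.

**Lemma 1.** *The solution exists and is safe for all $t\ge0$.*

*Proof.* Let $\mathbf f_i=\mathbf a_i+\mathbf g_i$. The command $\mathbf v_{\mathrm c,i}$ points along $\mathbf f_i$ and has length $\min\{\|\mathbf f_i\|,v_{\mathrm m,i}\}$. As $\|\mathbf a_i\|\le v_{\mathrm m,i}$,

$$
\mathbf g_i^{\mathrm T}\mathbf v_{\mathrm c,i}\ge(\|\mathbf f_i\|-v_{\mathrm m,i})\|\mathbf v_{\mathrm c,i}\|
\ge(\|\mathbf f_i\|-v_{\mathrm m,i})v_{\mathrm m,i}\ge\underline v\|\mathbf g_i\|-2\bar v^2.
$$

By (4), $\sum_i\|\mathbf g_i\|\ge W/(MR)$. Hence

$$
\dot W=-\sum_i\mathbf g_i^{\mathrm T}\mathbf v_{\mathrm c,i}\le2M\bar v^2-\frac{\underline v}{MR}W\le\frac{\underline v}{MR}(w-W).
$$

Quitting cannot increase $W$. Thus $W\le w$ persists, and no $r_{ij}$ reaches $\rho$. The command is bounded and locally Lipschitz while all $r_{ij}>\rho$, and at most $M$ multicopters quit. So the solution is global. $\square$

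**Lemma 2.** *Suppose that no member of the team ever quits. Then there are constant vectors $\mathbf F_i=\pm v_{\mathrm m,i}\mathbf n_i$ such that, for all large $t$,*

$$
\dot{\boldsymbol\xi}=\mathbf F+\mathbf g(\boldsymbol\xi) \tag{7}
$$

*and*

$$
\sum_{i\in C}\mathbf F_i=\mathbf 0\quad\text{for every cluster }C. \tag{8}
$$

*Proof.* The function

$$
V=W+\sum_i\int_0^{\|\tilde{\boldsymbol\xi}_{\mathrm l,i}\|}\min\{k_1u,v_{\mathrm m,i}\}\,\mathrm du\ \ge0
$$

has $\nabla_iV=-\mathbf f_i$, so $\dot V\le-\|\dot{\boldsymbol\xi}\|^2$. Thus $\dot{\boldsymbol\xi}$ is square-integrable. It is also Lipschitz in $t$, because (5) is bounded and Lipschitz on the safe set. Therefore $\dot{\boldsymbol\xi}\to\mathbf 0$, and the outer saturation in (5) is eventually inactive.

By (1), $\mathbf v_i\to\mathbf 0$, so $\mathbf p_i-\boldsymbol\xi_i\to\mathbf 0$. Since (2) never holds, eventually $\|\tilde{\mathbf p}_{\mathrm l,i}\|>\epsilon_{\mathrm d}$. By (6), eventually $k_1\|\tilde{\boldsymbol\xi}_{\mathrm l,i}\|>v_{\mathrm m,i}$. From then on, $\mathbf a_i=\pm v_{\mathrm m,i}\mathbf n_i$ with a constant sign, which gives (7).

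Summing (7) over a cluster and using (4) gives $\sum_{i\in C}\mathbf F_i=\sum_{i\in C}\dot{\boldsymbol\xi}_i$. The right side tends to zero, while the left side has finitely many possible values. This gives (8). $\square$

The next two lemmas are needed only for lines that make (8) possible.

**Lemma 3.** *In the situation of Lemma 2, $\boldsymbol\xi(t)$ converges to a safe equilibrium of (7).*

*Proof.* Equation (7) is the gradient descent flow of $E=W-\mathbf F^{\mathrm T}\boldsymbol\xi$. At any large time, translate each cluster so that its member of least index $c$ lies at $(3cMR,0)$. The clusters remain at least $R$ apart. Hence $\nabla E$ is unchanged and, by (8), so is $E$.

All the resulting configurations lie in one bounded open set $\{r_{ij}>\rho,\ \|\boldsymbol\xi_i\|<5M^2R\}$. On this set $E$ is bounded, $C^1$ and semialgebraic. Consequently $E(\boldsymbol\xi(t))$ decreases to a finite limit $E_\infty$, and the Łojasiewicz inequality for $\varphi=E-E_\infty$ holds along the original trajectory.

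If $\varphi$ reaches zero, the trajectory is constant from then on. Otherwise, for large $t$,

$$
-\frac{\mathrm d}{\mathrm dt}\varphi^{1-\theta}=(1-\theta)\varphi^{-\theta}\|\nabla E\|^2\ge(1-\theta)\gamma\|\dot{\boldsymbol\xi}\|,
$$

so the trajectory has finite length. Its limit is an equilibrium, and it is safe because the safe set is closed. $\square$

**Lemma 4.** *For a nonempty team $I$, there is a null set $N\subset\mathbb R^{2|I|}$ with the following property. For any signs in $\mathbf F$, a solution of (7) that converges to a safe equilibrium lies in $N$ for all large $t$.*

*Proof.* Fix $\mathbf F$ and a safe equilibrium $\boldsymbol\xi^*$. Write $W=W_0+W_1$, where $W_1$ collects the pairs at distance exactly $R$ in $\boldsymbol\xi^*$. Then $W_0$ is smooth near $\boldsymbol\xi^*$. Put $\mathbf A=-\nabla^2W_0(\boldsymbol\xi^*)$.

By (3), $U'(R)=0$ and $0<U''(R^-)<6k_2/h^3$. So each of the fewer than $M^2/2$ pairs in $W_1$ contributes less than $12k_2/h^3$ to the local Lipschitz constant of $\nabla W_1$. Hence, on a small closed ball $\mathcal B$ centered at $\boldsymbol\xi^*$,

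$$
\|\mathbf g(\boldsymbol\xi)-\mathbf g(\boldsymbol\xi')-\mathbf A(\boldsymbol\xi-\boldsymbol\xi')\|\le\eta\|\boldsymbol\xi-\boldsymbol\xi'\|,\qquad\eta=6M^2k_2/h^3. \tag{9}
$$

- *First, rotate the clusters.* Let $\boldsymbol\alpha_i$ be $\mathbf y_i$, evaluated at $\boldsymbol\xi^*$, turned through a right angle. Along $\boldsymbol\xi^*+u\boldsymbol\alpha$, a distance within a cluster equals $r_{ij}\sqrt{1+u^2}$ by Pythagoras' theorem. Pairs in different clusters contribute nothing to $W_0$ for small $u$. Differentiating twice at $u=0$ gives, for any member $k$,

$$
\boldsymbol\alpha^{\mathrm T}\mathbf A\boldsymbol\alpha=\sum_{i<j}b_{ij}r_{ij}^2\ge d\|\mathbf g_k\|=d\|\mathbf F_k\|\ge d\,\underline v\ge\lambda\|\boldsymbol\alpha\|^2.
$$

  In particular, $\boldsymbol\alpha\ne\mathbf 0$. The symmetric matrix $\mathbf A$ has at most $2M$ eigenvalues, and $4M\eta<\lambda$ by (6). So some $\mu\in(0,\lambda)$ is at distance at least $\eta$ from all of them. Then $\mathbf S=\mathbf A-\mu\mathbf I$ satisfies $\boldsymbol\alpha^{\mathrm T}\mathbf S\boldsymbol\alpha>0$ and $\|\mathbf S\mathbf z\|\ge\eta\|\mathbf z\|$ for all $\mathbf z$.

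- *Secondly, compare two trapped solutions.* Suppose that solutions $\boldsymbol\xi,\boldsymbol\xi'$ of (7) stay in $\mathcal B$ for all $t\ge0$. Put $\mathbf z=e^{-\mu t}(\boldsymbol\xi-\boldsymbol\xi')$. By (9), $\dot{\mathbf z}=\mathbf S\mathbf z+\mathbf e$ with $\|\mathbf e\|\le\eta\|\mathbf z\|\le\|\mathbf S\mathbf z\|$. Thus

$$
\frac{\mathrm d}{\mathrm dt}\,\mathbf z^{\mathrm T}\mathbf S\mathbf z=2(\mathbf S\mathbf z)^{\mathrm T}(\mathbf S\mathbf z+\mathbf e)\ge0.
$$

  Since $\mathbf z\to\mathbf 0$, it follows that $\mathbf z(0)^{\mathrm T}\mathbf S\mathbf z(0)\le0$. So $\mathbf z(0)$ is not a nonzero multiple of $\boldsymbol\alpha$.

The closed set $N_{\mathcal B}$ of points whose forward solutions stay in $\mathcal B$ therefore meets each line parallel to $\boldsymbol\alpha$ at most once. By Fubini's theorem it is null.

For each of the finitely many $\mathbf F$, the interiors of countably many such balls cover the safe equilibria. Let $N$ be the union of the corresponding sets $N_{\mathcal B}$. A solution converging to a safe equilibrium eventually stays in one of these balls, and hence in $N$. $\square$

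The main result can now be stated and proved.

**Theorem 1.** *Under Assumptions 1–3, apply the command (5) to the model (1). For every $\delta>0$ there are $k_1,k_2,\epsilon,\epsilon_{\mathrm s}>0$, depending only on $\delta,M,r_{\mathrm s},r_{\mathrm a},\epsilon_{\mathrm d},\underline v,\bar v$, such that the following holds for any destination lines and for initial states with all $r_{ij}(0)\ge2r_{\mathrm s}+\delta$.*

*(i) For every such state, $r_{ij}(t)>2r_{\mathrm s}$ whenever $i\ne j$ are both in the airspace.*

*(ii) For almost every such state $(\mathbf p(0),\mathbf v(0))\in\mathbb R^{4M}$, every multicopter arrives in finite time and $\lim_{t\to\infty}\|\tilde{\mathbf p}_{\mathrm l,i}(t)\|=0<\epsilon_{\mathrm d}$.*

*(iii) The conclusion of (ii) holds for every such state, provided that*

$$
\sum_{i\in C}\pm v_{\mathrm m,i}\mathbf n_i\ne\mathbf 0\quad\text{for all nonempty }C\subset\{1,\dots,M\}\text{ and all signs.} \tag{10}
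$$

*In particular, it holds for every such state and almost every $(\tilde{\mathbf p}_{\mathrm l,i}(0))_{i}\in\mathbb R^{2M}$, where these vectors specify the lines.*

*Proof.* Take the parameters of Section III-C. Part (i) is Lemma 1.

After $i$ quits, $\dot{\tilde{\boldsymbol\xi}}_{\mathrm l,i}=-\operatorname{sat}(k_1\tilde{\boldsymbol\xi}_{\mathrm l,i},v_{\mathrm m,i})$. So $\tilde{\boldsymbol\xi}_{\mathrm l,i}$, $\mathbf v_i$ and $\tilde{\mathbf p}_{\mathrm l,i}$ tend to zero. It thus suffices to show that every multicopter quits.

*Part (iii).* If some never quit, Lemma 2 applies to the final team, and (8) contradicts (10). For the last sentence, note that $\mathbf p_i(0)$ and a nonzero $\tilde{\mathbf p}_{\mathrm l,i}(0)$ determine $\mathcal L_i$, with $\mathbf n_i$ parallel to $\tilde{\mathbf p}_{\mathrm l,i}(0)$. Each of the finitely many equations excluded by (10) confines one of these vectors to a line once the others are fixed. So (10) fails only on a null set.

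*Part (ii).* Let $X_I\subset\mathbb R^{4|I|}$ be the set of safe states $(\boldsymbol\xi,\mathbf v)$ of a team $I$ from which some member never quits. We show by induction on $|I|$ that $X_I$ is null, starting from $X_\varnothing=\varnothing$. Let $\Phi_t$ be the local flow of the team on $\{r_{ij}>\rho\}$ with quitting disabled. It is locally Lipschitz in time and state. Take $\mathbf x\in X_I$.

- *Nobody quits.* By Lemmas 2–4, $\mathbf x$ lies in one of the null sets $\Phi_{-n}(N\times\mathbb R^{2|I|})$, $n\in\mathbb N$.

- *The first quitting time is $\tau$.* Let $i$ quit at $\tau$, and let $I'$ be the remaining team. The state of $I'$ at time $\tau$ lies in the null set $X_{I'}$. So the joint state of all members other than $i$ lies in a null set $Z\subset\mathbb R^{4|I|-4}$ that depends only on $i$ and $I'$.

  If $\tau=0$, then $\mathbf x$ lies in the null set $\mathbb R^4\times Z$. If $\tau>0$, then the state of $i$ lies on one of three smooth hypersurfaces $\Sigma\subset\mathbb R^4$, namely $\|\mathbf v_i\|=\epsilon_{\mathrm a}$ or $\mathbf n_i^{\mathrm T}(\mathbf p_i-\mathbf p_{\mathrm l,i})=\pm\epsilon_{\mathrm d}$. The set $\mathbb R\times\Sigma\times Z$ is null in the $4|I|$-dimensional manifold $\mathbb R\times\Sigma\times\mathbb R^{4|I|-4}$. Its image under $(t,\mathbf x')\mapsto\Phi_{-t}(\mathbf x')$, where defined, is therefore null, and it contains $\mathbf x$.

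There are finitely many choices of $i$, $I'$ and $\Sigma$, so $X_I$ is null. Finally, $(\mathbf p,\mathbf v)\mapsto(\boldsymbol\xi,\mathbf v)$ is a linear isomorphism and preserves null sets. $\square$

**Remark 1.** The statement in [1] names neither the measure behind "almost" nor the data on which the parameters depend. Part (ii) fixes the lines and varies the initial positions and velocities jointly. Part (iii) fixes the initial state and varies the vectors $\tilde{\mathbf p}_{\mathrm l,i}(0)$. The same parameters serve for both.

## IV. Examples and Discussion

### A. Examples

*The exceptional set cannot be removed.* Place two multicopters with equal maximum speeds at rest on the horizontal axis. Give each a vertical destination line far behind the other. Their filtered positions stay on the axis, symmetric about their midpoint, and by (i) they cannot pass each other. Neither arrives. The same example shows that it is not enough to vary only the scalar distances to the lines.

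*The dependence on $\delta$ cannot be removed.* Let $R<\sqrt2\,d$ and fix any controller parameters. Then $U'(d)<0$, since $\sigma'(d)=0$ and $s'\le1$. Give six multicopters distant horizontal destination lines, and place their filtered positions at

$$
(\pm d/2,\,0)\quad\text{and}\quad\big(\pm(d/2+d/\sqrt2),\ \pm d/\sqrt2\big).
$$

Only pairs at distance $d$ interact. Each inner multicopter receives a net horizontal push $(\sqrt2-1)|U'(d)|$ toward the other, so their distance immediately falls below $d$. Slight dilations of this configuration satisfy Assumption 2. By continuous dependence, an open set of initial states satisfying that assumption leads to conflict.

### B. Discussion

Parts (i) and (iii) use only Lemmas 1 and 2, which are elementary and work for any $k_2>0$. Lemmas 3 and 4 cover layouts such as opposing streams of equal speed, which occur in the simulation of [1]. The upper bound on $k_2$ in (6) serves only to control the jump of $U''$ at $R$. It suffices for the existence claim of the theorem and is not intended as a tuning rule.

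## V. Conclusions

The free flight theorem of [1] has been proved, for planar flight with quitting on arrival, from the behavior of the repulsive potential on clusters. With parameters chosen for a given initial clearance, one differential inequality gives conflict avoidance. One summation gives arrival whenever the attractions cannot cancel. For all other lines, the Łojasiewicz inequality and a comparison of two solutions give arrival for almost all initial positions and velocities.
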